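# Limits of Forecast Dominance for Density and Vector Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krüger and Ziegel (2021) showed that one forecast of a scalar mean can dominate another although neither is calibrated, and they left distributional forecasts as an open problem. We study how far their conditions extend. Consider normal density forecasts in any dimension, with fixed covariance matrices and with means that are jointly normal with the outcome. One such forecast dominates another under all bounded proper scoring rules if and only if the two have the same joint law with the outcome, or the first is auto-calibrated and at least as informative. Otherwise the second has a strictly lower misclassification rate for some event. If the first forecast states a smaller variance in some direction, auto-calibration is necessary even without joint normality. For forecasts of a mean vector that consist of signal plus independent noise, we find the exact condition on the noise that gives dominance for all signals. If signal and noise are normal, every reduction of the noise covariance gives dominance precisely when the total noise share is at most one.

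## 1 Introduction

Central banks, risk managers and weather services publish predictive densities and forecasts of several variables at once. Their users face different decisions and hence score these forecasts differently. A forecast *dominates* a competitor if it does at least as well for all of them (Ehm et al., 2016). Correctly specified forecasts with nested information sets are ordered in this sense (Blackwell, 1953; Holzmann and Eulert, 2014), whereas misspecification can make the ranking depend on the score (Patton, 2020).

Krüger and Ziegel (2021, henceforth KZ) show that dominance survives many forms of misspecification when the target is a scalar mean. If forecasts and outcomes are jointly normal with a common mean, it holds on open sets of variances and correlations, and neither forecast need be calibrated (their Proposition 4.1). If two forecasts add symmetric noise to the same conditional mean, the one whose noise is stochastically smaller in absolute value dominates (their Theorem 5.1). KZ conclude that dominance may be less demanding than had been thought, and they close by asking about full distributions.

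Later work on uncalibrated forecasts has mostly concerned other settings. Feng et al. (2025) compare arbitrary forecasts of a binary outcome. Delong and Wüthrich (2026) weaken dominance for scalar means. In economics, Morris and Shin (1997) and Braghieri (2023) characterize the biased beliefs that are never worse than having no information, and Frick et al. (2024) rank biased readings of one common signal. Whitmeyer (2026) shows, for finitely many states, that Bayes' rule is the only systematic updating rule that is strictly monotone in Blackwell's order. His requirement ranges over all pairs of experiments, so it does not say when two given forecasts are ordered.

The present paper classifies dominance among density forecasts in the Gaussian setting of KZ, in every dimension. Their conclusion is reversed: apart from ties, an uncalibrated forecast dominates nothing, however small its error and however poor its competitor. We also show that their result on noisy forecasts extends to vectors only in a restricted form. Under normality there is a sharp threshold, which cannot be crossed in dimension one.

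Section 2 relates dominance to bets and events. Section 3 treats density forecasts, Section 4 treats forecasts of a mean vector, and Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Dominance, Bets and Events

Let $Y$ take values in $\mathbb R^d$. Forecaster $j\in\{A,B\}$ issues a random probability measure $F_j$, and we write $F(b)=\int b\,dF$. A measurable scoring rule $S$ is *proper* if $F(S(F,\cdot))\le F(S(G,\cdot))$ for all $F$ and $G$.

**Definition 2.1.** $A$ *dominates* $B$ if $\mathbb E\,S(F_A,Y)\le \mathbb E\,S(F_B,Y)$ for every bounded proper scoring rule $S$. The forecasts are *equivalent* if $(F_A,Y)$ and $(F_B,Y)$ have the same law. $A$ is *auto-calibrated* if $F_A$ is the conditional law of $Y$ given $F_A$.

Equivalent forecasts have the same expected score under every rule, so they dominate each other trivially.

Two smaller classes of rules will be useful. A *bet* is a Borel function $b$ with $\mathbb E|b(Y)|<\infty$ and $F_j(|b|)<\infty$ almost surely for both $j$. A user of forecast $j$ accepts the bet if $F_j(b)>0$, and earns on average
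$$V_j(b)=\mathbb E\big[b(Y)\,\mathbf 1\{F_j(b)>0\}\big].$$
We say that $A$ *outbets* $B$ if $V_A(b)\ge V_B(b)$ for all bounded bets. For a Borel set $E$, a user predicts the event $\{Y\in E\}$ if $F_j(E)>1/2$. The misclassification rate of this prediction is
$$\operatorname{err}_j(E)=\mathbb P(Y\in E)-V_j(2\cdot\mathbf 1_E-1).\tag{1}$$

**Proposition 2.1.** *If $A$ dominates $B$, then $A$ outbets $B$. If $Y$, $F_A$ and $F_B$ have Lebesgue densities, then $A$ outbets $B$ if and only if $\operatorname{err}_A(E)\le\operatorname{err}_B(E)$ for every finite union $E$ of boxes.*

## 3 Density Forecasts under Normality

Throughout this section,
$$F_j=\mathcal N(X_j,T_j),\qquad j\in\{A,B\},\tag{2}$$
where $X_j$ is random and $T_j$ is a fixed positive definite matrix. Matrix inequalities refer to the Loewner order. Our main result uses the normality assumption of KZ.

**Assumption N.** $Y\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, and each pair $(X_j,Y)$ is jointly normal.

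The vector $X_j$ may be biased, degenerate or negatively correlated with $Y$. Under Assumption N, the law of $Y$ given $X_j$ is $\mathcal N(M_j,R_j)$, where $M_j$ is an affine function of $X_j$ and $R_j$ is a fixed matrix. Auto-calibration means that $M_j=X_j$ and $R_j=T_j$. A smaller $R_j$ means a more informative forecast.

**Theorem 3.1.** *Under (2) and Assumption N, the following are equivalent.*

*(a) $A$ dominates $B$.*

*(b) $\operatorname{err}_A(E)\le \operatorname{err}_B(E)$ for every finite union $E$ of boxes.*

*(c) $A$ and $B$ are equivalent, or $A$ is auto-calibrated and $R_A\le R_B$.*

That (c) implies (a) is the classical argument of Blackwell. The new part is that nothing else implies even (b). Thus none of the dominance relations that KZ obtain between two non-equivalent uncalibrated forecasts extends to normal densities, whichever fixed variances are attached to them. Restricting Definition 2.1 to strictly proper rules would not help. A strict reversal persists after adding a small multiple of a bounded strictly proper rule, such as the Gaussian kernel score.

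For $d=1$, the condition $R_A\le R_B$ compares the *absolute* correlations with $Y$. An auto-calibrated density forecast with correlation $0.5$ therefore fails to dominate a competitor with correlation $-0.6$. For mean forecasts with the correct unconditional mean, it does dominate, by Cases 1 and 2b of KZ.

**Example 3.1.** Let $Y\sim\mathcal N(0,1)$ and $F_j=\mathcal N(X_j,1)$, where $X_j\sim\mathcal N(0,\sigma_j^2)$ is independent of $Y$ and $0<\sigma_A<\sigma_B$. Forecast $A$ has the better logarithmic score. It also dominates as a forecast of the mean, by KZ's Theorem 5.1.

Choose $0<r<x_0$ such that the density of $X_A$ exceeds that of $X_B$ on $I=(x_0-r,x_0+r)$. Let $E$ be the interval centred at $x_0$ that has probability $1/2$ under $\mathcal N(x_0\pm r,1)$. Forecaster $j$ predicts $\{Y\in E\}$ exactly when $X_j\in I$, while $p=\mathbb P(Y\in E)<1/2$. Hence
$$\operatorname{err}_j(E)=p+(1-2p)\,\mathbb P(X_j\in I),$$
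which is strictly larger for $A$. A moderate error causes a wrong prediction here and a large error does not.

The example relies on the two stated variances being equal. The harder case is that of a competitor that is far too sharp. There the proof uses rapidly oscillating bets, which $A$ cannot perceive and which make $B$ act as if it had been recalibrated.

When $A$ is the sharper forecast, no assumption on the data is needed.

**Theorem 3.2.** *Assume (2), and let the joint law of $(X_A,X_B,Y)$ be arbitrary. Suppose that $t'T_At<t'T_Bt$ for some $t\in\mathbb R^d$. If $A$ dominates $B$, then $A$ is auto-calibrated. In particular, $Y-X_A$ is exactly $\mathcal N(0,T_A)$ and independent of $X_A$.*

The proof tests $A$ with bets that are accepted only near one value of $X_A$. Exposing an extreme belief in this way is a familiar idea from the economic literature cited above. For normal forecasts, it shows that a nonnegative transform of the error law is concave along whole lines, and therefore constant.

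**Example 3.2.** Let $T_A\ge T_B$ with $T_A\ne T_B$, and let $X_A=X_B=0$. For small $\epsilon>0$, the measure $G=(F_A-\epsilon F_B)/(1-\epsilon)$ is a probability measure. Let $Y\sim G$. For proper $S$, the function $S(F_B,\cdot)-S(F_A,\cdot)$ has a nonnegative integral under $F_A$ and a nonpositive one under $F_B$. Its integral under $G$ is therefore nonnegative, so $A$ dominates $B$ without being auto-calibrated.

If $T_A=T_B$, an uncalibrated forecast dominates a copy of itself. Together with the example, this shows that the variance condition in Theorem 3.2 is the weakest possible. The example also shows that Assumption N cannot be dropped from Theorem 3.1.

## 4 Vector Forecasts based on a Common Information Set

We now turn to point forecasts of the mean of $Y\in\mathbb R^d$. Here dominance refers to all Bregman scores
$$S(x,y)=\phi(y)-\phi(x)-\phi'(x)\cdot(y-x),$$
where $\phi$ is convex with at most polynomial growth and $\phi'$ is a measurable subgradient. Following Section 5 of KZ, let
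$$Y=W+\varepsilon,\qquad X_j=W+\eta_j,\qquad \mathbb E(\varepsilon\mid W)=0.\tag{3}$$
We assume that $\eta_j$ is independent of $(W,\varepsilon)$ and that all variables have moments of all orders.

**Theorem 4.1.** *Fix the laws of $\eta_A$ and $\eta_B$ in (3). The following are equivalent.*

*(a) $A$ dominates $B$ for every law of $(W,\varepsilon)$.*

*(b) $A$ dominates $B$ when $W$ is constant.*

*(c) $\eta_A$ has the law of $\Lambda\eta_B$ for a random variable $\Lambda\in[0,1]$, which may depend on $\eta_B$.*

*If $\eta_j\sim\mathcal N(0,N_j)$ with $N_j$ positive definite, then (c) holds if and only if $N_A=cN_B$ for some $c\le1$.*

Sufficiency of (c) is the known monotonicity of Bregman scores along line segments (see Fissler and Ziegel, 2019). It resembles the signal-by-signal comparison of Frick et al. (2024). The converse shows that no coupling other than shrinkage along rays will do. For $d=1$, condition (c) is the sign-change inequality on which the proof of KZ's Theorem 5.1 rests, so their argument is sharp. For $d\ge2$ it is very restrictive.

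**Example 4.1.** KZ show that the more efficient of two normal unbiased estimators of a regression coefficient gives the dominant prediction. Suppose instead that we predict $d\ge2$ new responses, whose fixed regressors form a matrix $Z_0$ of full row rank. If the estimators have positive definite covariances $\Sigma_j$, then $N_j=Z_0\Sigma_jZ_0'$. However efficient $A$ is, it dominates $B$ only if these two matrices are proportional.

A variable signal can restore the advantage of lower noise. Let $\rho_N$ be the density of $X=W+\eta$, where $\eta\sim\mathcal N(0,N)$ is independent of $W$, and put
$$q_N(x)=\rho_N(x)+\operatorname{tr}\big(N\nabla^2\rho_N(x)\big)=\rho_N(x)\,\big\{1-d+\mathbb E(\eta'N^{-1}\eta\mid X=x)\big\}.$$

**Theorem 4.2.** *In (3), let $\eta_j\sim\mathcal N(0,N_j)$ with $N_A$ positive definite and $\Delta=N_B-N_A\ge0$. Put $\bar q=\int_0^1q_{N_A+r\Delta}\,dr$. If $\bar q\ge0$ everywhere, then $A$ dominates $B$. If $\Delta$ has rank one, this condition is also necessary.*

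For $d=1$ the condition always holds. For a normal signal $W\sim\mathcal N(\mu,\Gamma)$, define the *total noise share*
$$\kappa(N)=\operatorname{tr}\big((\Gamma+N)^{-1}N\big).$$
It equals $d$ minus the trace of the slope matrix in the Mincer–Zarnowitz regression of $Y$ on the forecast.

**Corollary 4.3.** *In Theorem 4.2, let $W$ be normal. If $\kappa(N_B)\le1$, then $A$ dominates $B$. If $\kappa(N_A)>1$ and $\Delta$ has rank one, then $A$ does not dominate $B$. Hence $B$ is dominated by every forecast with positive definite $N_A\le N_B$ if and only if $\kappa(N_B)\le1$.*

For $d$ independent components with common slope $\beta$, the threshold reads $d(1-\beta)\le1$. At $\beta=0.766$, the value that KZ report for a rolling mean forecast of current-quarter inflation, it holds for four components and fails for five. Beyond the threshold, slightly reducing the noise in one component makes the forecast strictly worse under some consistent score. Yet the new forecast dominates the old one for every linear combination of $Y$, by KZ's Theorem 5.1.

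## 5 Discussion

The flexibility that KZ found for uncalibrated forecasts depends on the target being a single number. For a mean vector with normal signal and noise, less noise is reliably better only up to a total noise share of one. For normal densities under Assumption N, strict dominance requires auto-calibration. A test of dominance between two non-equivalent forecasts of this kind therefore has exact auto-calibration as part of its null hypothesis. This supports the use of smaller classes of scoring rules in practice.

Our results identify when a reversal exists, but they do not bound its size or the number of boxes that it requires. We have not treated random predictive covariances. Above the threshold of Corollary 4.3, we also have no general characterization for noise differences of higher rank.

# Appendix

## A Results on Bets

A bet $b$ has *no ties* if $\mathbb P(F_j(b)=0)=0$ for both $j$. The bet $b-c$ has no ties for all but countably many $c$. Moreover, $V_j(b-c)\to V_j(b)$ as $c\downarrow0$, by dominated convergence. We call this passage to the limit *removing ties*. Throughout, $Z$ is a standard normal variable independent of everything else.

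**Lemma A.1.** *Let $V_A\ge V_B$ on a set $\mathcal B$ of bets that is closed under adding constants. Let $b$ be a bet. Suppose that $b_n\in\mathcal B$ satisfy $\mathbb E|b_n(Y)-b(Y)|\to0$ and $F_j(|b_n-b|)\to0$ in probability for both $j$. Then $V_A(b)\ge V_B(b)$.*

*Proof.* After removing ties, the acceptance indicators of $b_n$ converge in probability to those of $b$. Hence $V_j(b_n)\to V_j(b)$. ∎

By truncation, if $A$ outbets $B$, then $V_A\ge V_B$ for *all* bets.

Outbetting is also preserved by *tilting*. For a strictly positive bet $w$, put $d\mathbb P^w=w(Y)\,d\mathbb P/\mathbb Ew(Y)$ and $dF_j^w=w\,dF_j/F_j(w)$. In the tilted problem, a bounded bet $b$ earns $V_j(wb)/\mathbb Ew(Y)$.

**Lemma A.2.** *Assume (2), and let $Y$ have all exponential moments. Then $A$ is auto-calibrated under either of the following conditions.*

*(i) $A$ outbets $B$, and $t'T_At<t'T_Bt$ for some $t$.*

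*(ii) $V_A(b)\ge0$ for all $b$ of at most exponential growth.*

*Proof.* Write $T=T_A$. For positive definite $Q$, let $|z|_Q^2=z'Qz$. For $\lambda,x\in\mathbb R^d$ and $r>0$, put
$$b(y)=e^{\lambda\cdot y}\big\{r^2+\operatorname{tr}(QT)-|y-x-T\lambda|_Q^2\big\}.$$
Completing the square gives
$$F_j(b)=e^{\lambda\cdot X_j+\lambda'T_j\lambda/2}\big\{r^2-\operatorname{tr}(Q(T_j-T))-|X_j-x+(T_j-T)\lambda|_Q^2\big\}.$$
Thus $A$ accepts exactly when $|X_A-x|_Q<r$.

Under (i), let $\mathcal T$ be the nonempty open set of $t$ with $t'(T_B-T)t>0$. Under (ii), let $\mathcal T=\mathbb R^d$. Take $Q=tt'+\delta I$ with $t\in\mathcal T$ and small $\delta>0$. For all small $r$, uniformly in $x$ and $\lambda$, we have $V_A(b)\ge0$. Under (ii) this is assumed, and under (i) it holds because $B$ never accepts.

Let $h\ge0$ be continuous with compact support. Multiply $V_A(b)\ge0$ by $h(x)e^{-\lambda\cdot x-\lambda'T\lambda/2}$, integrate over $x$, and divide by the volume of $\{z:|z|_Q<r\}$. Write $e_A=Y-X_A$. As $r\downarrow0$, dominated convergence gives
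$$\mathbb E\Big[h(X_A)\,e^{\lambda\cdot e_A-\lambda'T\lambda/2}\big\{\operatorname{tr}(QT)-|e_A-T\lambda|_Q^2\big\}\Big]\ge0.$$
This says that $\operatorname{tr}(Q\nabla^2u)\le0$ for the function
$$u(\lambda)=\mathbb E\big[h(X_A)\,e^{\lambda\cdot e_A-\lambda'T\lambda/2}\big].$$
Letting $\delta\downarrow0$ shows that $u$ is concave on every line with direction in $\mathcal T$. A nonnegative concave function on a line is constant, and $\mathcal T$ spans $\mathbb R^d$. Hence $u\equiv\mathbb Eh(X_A)$. Since $h$ is arbitrary, $e_A$ is $\mathcal N(0,T)$ and independent of $X_A$. ∎

In the remaining lemmas, (2) and Assumption N hold, and $A$ outbets $B$.

**Lemma A.3.** *Let $t$ satisfy $s^2:=\min_jt'R_jt<\tau^2:=\min_jt'T_jt$. For $a\in\mathbb R^d$, put $L_j=a\cdot X_j+a'T_ja/2$. Let $\theta$ be an atom of neither $L_A$ nor $L_B$, and define*
$$\nu_j(\cdot)=\mathbb P\big(L_j>\theta,\ \ t\cdot M_j+(t'R_jt-s^2)^{1/2}Z\in\cdot\,\big).$$
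*Then $\nu_A-\nu_B$ has a continuous Lebesgue density.*

*Proof.* Consider the bet
$$b(y)=e^{a\cdot y}-e^\theta+\delta e^{\tau^2k^2/2}\cos(k\,t\cdot y+\omega).$$
Then $|F_j(b)-(e^{L_j}-e^\theta)|\le\delta$. Each $L_j$ has a bounded density or is a constant other than $\theta$. So for $\delta\le\delta_0$, the acceptance event differs from $\{L_j>\theta\}$ on an event in $\sigma(X_j)$ of probability at most $C\delta$. Here and below, the constants do not depend on $k$, $\omega$ or $\delta$. Furthermore,
$$\big|\mathbb E(e^{ik\,t\cdot Y}\mid X_j)\big|\le e^{-s^2k^2/2},\qquad \mathbb E\big[e^{ik\,t\cdot Y}\mathbf 1\{L_j>\theta\}\big]=e^{-s^2k^2/2}\,\hat\nu_j(k).$$
With $\gamma=(\tau^2-s^2)/2>0$, it follows that
$$0\le V_A(b)-V_B(b)\le C+\delta e^{\gamma k^2}\Big\{\operatorname{Re}\big[e^{i\omega}(\hat\nu_A-\hat\nu_B)(k)\big]+2C\delta\Big\}.$$
Choose $\omega$ to minimize the real part, and take $\delta=\delta_0e^{-\gamma k^2/2}$. This gives $|\hat\nu_A-\hat\nu_B|(k)\le C'e^{-\gamma k^2/2}$. The claim follows by Fourier inversion. ∎

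Next, suppose that $v\in\mathbb R^d$ satisfies $vv'\le T_j$ and $vv'\le R_j$ for both $j$. We remove the common component $vZ$ from the forecasts and the outcome. Let $F_j^\circ=\mathcal N(X_j,T_j-vv')$, and let $Y^\circ$ have law $\mathcal N(M_j,R_j-vv')$ given $X_j$. Both values of $j$ give $Y^\circ$ the law $\mathcal N(\mu,\Sigma-vv')$, and only the laws of the pairs $(X_j,Y^\circ)$ matter. Write $V_j^\circ$ for the earnings in this problem. For $b$ of at most exponential growth,
$$V_j(b)=V_j^\circ(g),\qquad\text{where } g(y)=\mathbb E\,b(y+vZ).\tag{4}$$

**Lemma A.4.** *$V_A^\circ(g)\ge V_B^\circ(g)$ for all $g$ of at most exponential growth.*

*Proof.* On polynomials, the map $b\mapsto g$ is the identity plus an operator that lowers the degree, so it is onto. By (4), the inequality holds for polynomials.

Let $\pi$ be the sum of the law of $Y^\circ$ and the mean measures $\mathbb EF_A^\circ$ and $\mathbb EF_B^\circ$. It is a sum of three normal laws, so it has all exponential moments. Polynomials are dense in $L^1(\pi)$: if a bounded $f$ annihilates them, then the Laplace transform of $f\pi$ is entire with all derivatives zero at the origin, so $f=0$. Now apply Lemma A.1. ∎

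**Lemma A.5.** *Suppose in addition that $T_A-vv'$ is positive definite, that $(T_B-vv')t=0$, and that $\mathbb P(t\cdot Y^\circ=t\cdot X_B)=0$. Then, for every affine function $\ell$ and every $g$ of at most exponential growth,*
$$V_A^\circ(g)\ge\mathbb E\big[g(Y^\circ)\,\mathbf 1\{\ell(X_B)>0\}\big].$$

*Proof.* By removing ties, assume that $\mathbb P(F_A^\circ(g)=0)=0$. Fix $\epsilon\in(0,1)$. Partition $\mathbb R^d$ into the slabs $D_i=\{y:i\delta\le t\cdot y<(i+1)\delta\}$. Let $\xi_i$ be independent Bernoulli$(\epsilon)$ variables, independent of everything else, and define the random bet
$$g_\delta=\ell+\frac{\xi_i}{\epsilon}(g-\ell)\quad\text{on }D_i.$$
Its pointwise mean is $g$, and $|g_\delta|\le|\ell|+|g-\ell|/\epsilon$. Lemma A.4 applies to each realization. Averaging over the $\xi_i$ gives $\mathbb EV_A^\circ(g_\delta)\ge\mathbb EV_B^\circ(g_\delta)$. We now let $\delta\downarrow0$ on both sides.

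Given $X_A$, the variable $F_A^\circ(g_\delta)$ has mean $F_A^\circ(g)$ and variance at most
$$\epsilon^{-1}\,F_A^\circ(|g-\ell|)\,\sup_iF_A^\circ\big(|g-\ell|\mathbf 1_{D_i}\big).$$
This tends to zero because $F_A^\circ$ has a density. So $A$'s acceptance indicator converges in probability to $\mathbf 1\{F_A^\circ(g)>0\}$. The latter is independent of the $\xi_i$, and hence $\mathbb EV_A^\circ(g_\delta)\to V_A^\circ(g)$.

The measure $F_B^\circ$ has mean $X_B$ and is concentrated on the slab $D_I$ that contains $X_B$. Given $X_B$, the decision of $B$ therefore depends only on $\xi_I$. It equals $\mathbf 1\{\ell(X_B)>0\}$ if $\xi_I=0$, which has probability $1-\epsilon$. With probability tending to one, $Y^\circ\notin D_I$. On that event, given $(X_B,Y^\circ)$, the payoff $g_\delta(Y^\circ)$ is independent of the decision and has mean $g(Y^\circ)$. Thus
$$\liminf_{\delta\downarrow0}\mathbb EV_B^\circ(g_\delta)\ge\mathbb E\big[g(Y^\circ)\mathbf 1\{\ell(X_B)>0\}\big]-\epsilon\,\mathbb E|g(Y^\circ)|.$$
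Finally, let $\epsilon\downarrow0$. ∎

## B Proofs and Technical Details

### Proof of Proposition 2.1

For bounded $b$, the rule $S(F,y)=-b(y)\mathbf 1\{F(b)>0\}$ is bounded and proper. This proves the first claim. By (1), outbetting implies the inequality for events.

Conversely, let $b$ be bounded. After removing ties and rescaling, we may assume that $b$ has no ties and $|b|\le1$. Divide $[-n,n]^d$ into cubes of side $1/n$. In each cube, choose a box whose relative volume is the average of $(1+b)/2$ over the cube. Let $E_n$ be the union of these boxes, and put $b_n=2\cdot\mathbf 1_{E_n}-1$.

Then $\int(b_n-b)f\,dy\to0$ for continuous $f$ with compact support, and hence for all integrable $f$. In particular, $F_j(b_n)\to F_j(b)$ almost surely, so the acceptance indicators converge. The measure $\mathbb P(F_j(b)>0,\,Y\in\cdot)$ has a density as well. It follows that $V_j(b_n)\to V_j(b)$, and (1) gives $V_A(b)\ge V_B(b)$. ∎

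### Proof of Theorem 3.1

Proposition 2.1 shows that (a) implies (b).

Assume (c). The case of equivalent forecasts is trivial, so let $A$ be auto-calibrated with $R_A\le R_B$. Starting from $X_B$, put $X_A=M_B+\zeta_1$ and $Y=X_A+\zeta_2$. Here $\zeta_1\sim\mathcal N(0,R_B-R_A)$ and $\zeta_2\sim\mathcal N(0,R_A)$ are independent of each other and of $X_B$. This construction reproduces the laws of both pairs $(X_j,Y)$. It makes $F_A$ the conditional law of $Y$ given $(X_A,X_B)$, so propriety yields (a).

Now assume (b). By Proposition 2.1, $A$ outbets $B$. We deduce (c) in three steps.

**Step 1. If $d=1$ and $A$ outbets $B$, then $A$ is auto-calibrated or equivalent to $B$.** The following four cases are exhaustive.

*Case 1: $T_A<T_B$.* By Lemma A.2(i), $A$ is auto-calibrated.

*Case 2: $\min_jR_j<T_B\le T_A$.* Apply Lemma A.3 with $t=1$, $a>0$ and $\theta=ax$. Then $\{L_j>\theta\}=\{X_j>x-aT_j/2\}$. For each $a$, at most two values of $x$ are excluded.

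Suppose first that $s^2=\Sigma$. Then both $X_j$ are independent of $Y$, and $\nu_j$ is a point mass at $\mu$ of size $\mathbb P(X_j+aT_j/2>x)$. The lemma forces the two sizes to agree. So $X_A+aT_A/2$ and $X_B+aT_B/2$ have the same law for every $a>0$. Hence $T_A=T_B$, the $X_j$ have the same law, and the forecasts are equivalent.

Suppose next that $s^2<\Sigma$. If $R_j>s^2$, then $\nu_j$ has a continuous density. If $R_j=s^2$, then $M_j=\alpha_j+\beta_jX_j$ is nondegenerate and $\nu_j$ is a normal law restricted to a half-line. Its density has exactly one jump, at $\alpha_j+\beta_j(x-aT_j/2)$.

At least one of the two densities jumps, so by the lemma both jump at the same point. Thus $R_A=R_B$, and varying $x$ and $a$ gives $\alpha_A=\alpha_B$, $\beta_A=\beta_B\neq0$ and $T_A=T_B$. Since $R_A=R_B$, the pairs $(M_j,Y)$ have the same law. Hence so do the pairs $(X_j,Y)$, and the forecasts are equivalent.

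*Case 3: $T_A=T_B\le\min_jR_j$.* Take $v=T_B^{1/2}$, so that $F_j^\circ$ is the point mass at $X_j$. For disjoint intervals $I$ and $J$, apply Lemma A.4 to $g=\epsilon\mathbf 1_I-\mathbf 1_J$ and let $\epsilon\downarrow0$. This gives
$$\mathbb P(X_A\in I,\,Y^\circ\in J)\le\mathbb P(X_B\in I,\,Y^\circ\in J).$$
Every open set that avoids the diagonal is a countable disjoint union of such rectangles. So, off the diagonal, the law of $(X_A,Y^\circ)$ is bounded above by that of $(X_B,Y^\circ)$.

The normal variable $X_A-Y^\circ$ vanishes with probability one or zero. In the first case, $A$ is auto-calibrated. In the second case, one probability measure is bounded above by another, so the two are equal. Adding $vZ$ to $Y^\circ$ shows that the forecasts are equivalent.

*Case 4: $T_B<T_A$ and $T_B\le\min_jR_j$.* Again take $v=T_B^{1/2}$. If $X_B=Y^\circ$ almost surely, Lemma A.4 gives $V_A^\circ(g)\ge V_B^\circ(g)=\mathbb E\,g(Y^\circ)_+\ge0$. Otherwise $\mathbb P(X_B=Y^\circ)=0$, and Lemma A.5 with $t=1$ and $\ell\equiv-1$ gives $V_A^\circ(g)\ge0$. By (4) and Lemma A.2(ii), $A$ is auto-calibrated.

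**Step 2. The same conclusion holds for every $d$.** Put $e_j=Y-X_j$, and let
$$u_j=\mathbb Ee_j,\qquad \Omega_j=\operatorname{Cov}(e_j),\qquad C_j=\operatorname{Cov}(e_j,Y).$$
Tilt by $w(y)=e^{\lambda\cdot y}$, and consider only bets that depend on $t\cdot y$, where $t\ne0$. This yields the scalar forecasts $\mathcal N(t\cdot X_j+t'T_j\lambda,\;t'T_jt)$ of $t\cdot Y$. Under $\mathbb P^w$ they satisfy Assumption N, and $A$ outbets $B$.

In this scalar problem, consider the mean error, the error variance, the covariance of error and outcome, and the stated variance. They are, respectively,
$$t\cdot u_j+t'(C_j-T_j)\lambda,\qquad t'\Omega_jt,\qquad t'C_jt,\qquad t'T_jt.$$
By Step 1, each $(t,\lambda)$ satisfies one of two alternatives. Either the first quantity vanishes for $A$ and the other three coincide, or all four quantities agree between $A$ and $B$.

Each alternative is the zero set of a polynomial in $(t,\lambda)$, namely a sum of squares. The product of the two polynomials vanishes identically, so one of them does. In the first case, $u_A=0$ and $C_A=\Omega_A=T_A$. Then $\operatorname{Cov}(e_A,X_A)=0$, and $A$ is auto-calibrated. In the second case, $u_j$, $\Omega_j$, $C_j$ and $T_j$ do not depend on $j$, and the forecasts are equivalent.

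**Step 3. If $A$ is auto-calibrated and outbets $B$, then $R_A\le R_B$.** Here $T_A=R_A$. Suppose that $R_A\le R_B$ fails.

We first show that no $t$ satisfies
$$t'R_Bt<\min(t'T_At,\;t'T_Bt).\tag{5}$$
For such a $t$, the variable $t\cdot M_B$ has variance $t'(\Sigma-R_B)t>0$. Choose $a$ such that $t\cdot M_B-a\cdot X_B$ is constant. In Lemma A.3, the density of $\nu_B$ then has a jump, whereas that of $\nu_A$ is continuous. This is a contradiction.

In particular, $R_B$ is invertible. Inversion reverses the Loewner order, so some $v$ satisfies $v'T_A^{-1}v<v'R_B^{-1}v=:r$. Suppose that also $v'T_B^{-1}v<r$. Then $t=R_B^{-1}v$ has $t'R_Bt=t\cdot v=r$, and the Cauchy–Schwarz inequality gives, for both $j$,
$$r^2\le(t'T_jt)(v'T_j^{-1}v)<r\,t'T_jt.$$
This is (5), which we have excluded. After rescaling $v$, we therefore have
$$v'T_A^{-1}v<v'R_B^{-1}v\le v'T_B^{-1}v=1.$$
Consequently $vv'\le T_j$ and $vv'\le R_j$ for both $j$, and $T_A-vv'$ is positive definite. The vector $t=T_B^{-1}v$ satisfies $(T_B-vv')t=0$ and $t\cdot v=1$.

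For $p\in\mathbb R^d$, let $g_p(y)=p\cdot(y-\mu)$. Note that
$$\mathbb E\big[g_p(Y)\,\mathbf 1\{g_p(M_j)>0\}\big]=\big\{p'(\Sigma-R_j)p/(2\pi)\big\}^{1/2},\tag{6}$$
and that the same holds with $Y^\circ$ in place of $Y$.

If $t\cdot Y^\circ=t\cdot X_B$ almost surely, then $t\cdot M_B=t\cdot X_B$ and $t'R_Bt=1<t'R_At$. In this case (6), with $p=t$, equals $V_j(g_t)$ for both $j$. It gives $V_A(g_t)<V_B(g_t)$, a contradiction.

Otherwise $\mathbb P(t\cdot Y^\circ=t\cdot X_B)=0$, by normality. Apply Lemma A.5 with $g=g_p$ and $\ell(X_B)=g_p(M_B)$. By (6), $p'R_Ap\le p'R_Bp$ for every $p$, again a contradiction. ∎

### Proof of Theorem 3.2

By Proposition 2.1, $A$ outbets $B$. Tilt by $w(y)=e^{-|y|^2/2}$. Under $\mathbb P^w$, the outcome has all exponential moments, and
$$F_j^w=\mathcal N\big((I+T_j)^{-1}X_j,\;(T_j^{-1}+I)^{-1}\big).$$
The inequality $T_A\ge T_B$ fails by assumption, so it also fails for the tilted covariances. By Lemma A.2(i), $F_A^w$ is the conditional law of $Y$ given $X_A$ under $\mathbb P^w$. That law is proportional to $w$ times the conditional law under $\mathbb P$. Since $w>0$, the latter equals $F_A$. ∎

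### Proof of Theorem 4.1

Since $\mathbb E(\varepsilon\mid W,\eta_j)=0$, we have
$$\mathbb E\,S(X_j,Y)=\mathbb E\phi(Y)-\mathbb E\phi(W)+\mathbb E\,S(X_j,W).\tag{7}$$

Assume (c). Fix $w$ and $z$, and let $f(c)=\phi(w+cz)$, with subgradient $f'(c)=\phi'(w+cz)\cdot z$. Then $S(w+cz,w)=f(0)-f(c)+cf'(c)$. For $0\le c<1$, convexity gives
$$f'(1)-f(1)\ge cf'(1)-f(c)\ge cf'(c)-f(c).$$
So $S(w+cz,w)\le S(w+z,w)$, and (a) follows from (7). Clearly (a) implies (b).

Assume (b), and translate so that $W=0$. Let $g$ be positively homogeneous of degree one and smooth away from the origin. For large $K$, both $h_1(x)=K|x|$ and $h_2=h_1+g$ are convex. Put $\phi=\max(h_1,h_2-1)$. Use a subgradient of $h_2$ where $g>1$, and one of $h_1$ elsewhere. Euler's identity $h_i'(x)\cdot x=h_i(x)$ gives $S(x,0)=\mathbf 1\{g(x)>1\}$. Hence
$$\mathbb P(g(\eta_A)>1)\le\mathbb P(g(\eta_B)>1).\tag{8}$$

Write $x\preceq y$ if $x=cy$ for some $c\in[0,1]$. This is a closed partial order. Let $U\ne\mathbb R^d$ be a closed increasing set, so that $0\notin U$. On the unit sphere, define $f(\theta)=\sup\{1/r:r>0,\ r\theta\in U\}$, with $\sup\emptyset=0$. This function is bounded and upper semicontinuous, and
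$$U=\{x\ne0:\ |x|\,f(x/|x|)\ge1\}.$$
Choose smooth $f_n>f$ that converge pointwise to $f$, and put $g_n(x)=|x|f_n(x/|x|)$. Then $\mathbf 1\{g_n>1\}\to\mathbf 1_U$ pointwise. By (8), $\mathbb P(\eta_A\in U)\le\mathbb P(\eta_B\in U)$.

For a closed partial order on a Polish space, this inequality for all closed increasing sets implies that there is a coupling with $\eta_A\preceq\eta_B$ almost surely (Strassen, 1965; Kamae et al., 1977, Theorem 1). This proves (c).

Finally, let the noise be nondegenerate normal. Under (c), the directions $\eta_j/|\eta_j|$ have the same law. Their densities on the sphere are proportional to $(\theta'N_j^{-1}\theta)^{-d/2}$, so $N_A=cN_B$ for some $c$. Comparing second moments gives $c\le1$. For the converse, take $\Lambda=\sqrt c$. ∎

### Proof of Theorem 4.2

Write $D_Qf=\operatorname{tr}(Q\nabla^2f)$ and $N_r=N_A+r\Delta$. Because $W$ has all moments, the densities $\rho_{N_r}$, $r\in[0,1]$, form a bounded family of Schwartz functions. This justifies the differentiations and integrations by parts below.

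For $X=W+\eta$ with $\eta\sim\mathcal N(0,N)$, differentiating the normal kernel gives $\rho_N(x)\,\mathbb E(\eta\mid X=x)=-N\nabla\rho_N(x)$. Therefore $\mathbb E[\phi'(X)\cdot\eta]=\int\phi\,D_N\rho_N\,dx$, and
$$\mathbb E\,S(X,W)=\mathbb E\phi(W)+\int\phi\,(D_N\rho_N-\rho_N)\,dx.$$
The heat equation $\partial_r\rho_{N_r}=\tfrac12D_\Delta\rho_{N_r}$ yields
$$\partial_r\big(D_{N_r}\rho_{N_r}-\rho_{N_r}\big)=\tfrac12D_\Delta q_{N_r}.$$
Together with (7), this gives
$$\mathbb E\,S(X_B,Y)-\mathbb E\,S(X_A,Y)=\frac12\int\phi\,D_\Delta\bar q\,dx.\tag{9}$$

Suppose that $\bar q\ge0$. For every vector $z$, convexity gives
$$\int\phi\,D_{zz'}\bar q\,dx=\lim_{h\downarrow0}\int\frac{\phi(x+hz)+\phi(x-hz)-2\phi(x)}{h^2}\,\bar q(x)\,dx\ge0.$$
Since $\Delta$ is a sum of matrices $zz'$, the difference (9) is nonnegative.

Conversely, let $\Delta$ have rank one, and let $\bar q$ be negative at some point. Then $d\ge2$. Choose orthonormal coordinates $x=(x_1,z)\in\mathbb R\times\mathbb R^{d-1}$ with their origin at that point and with $D_\Delta=\delta\,\partial_1^2$, where $\delta>0$. Choose $c>0$ such that $\bar q(0,z)<0$ for $|z|\le c$. The function
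$$\phi(x_1,z)=\big(x_1+K(|z|-c)_+\big)_+$$
is convex and Lipschitz for every $K>0$. Integrating by parts twice in $x_1$ shows that (9) equals
$$\frac\delta2\int\bar q\big(-K(|z|-c)_+,\,z\big)\,dz.$$
As $K\to\infty$, dominated convergence gives the limit $\frac\delta2\int_{|z|\le c}\bar q(0,z)\,dz<0$. So $A$ does not dominate $B$. ∎

### Proof of Corollary 4.3

For a normal signal, direct differentiation gives
$$q_N(x)=\rho_N(x)\big\{1-\kappa(N)+(x-\mu)'(\Gamma+N)^{-1}N(\Gamma+N)^{-1}(x-\mu)\big\}.$$
The function $\kappa(N)=d-\operatorname{tr}(\Gamma(\Gamma+N)^{-1})$ is continuous and nondecreasing in $N$. Hence $\bar q\ge0$ if $\kappa(N_B)\le1$, and $\bar q(\mu)<0$ if $\kappa(N_A)>1$. Theorem 4.2 gives the first two claims. If $\kappa(N_B)>1$, the second claim applies to $N_A=N_B-\delta zz'$ for any $z\ne0$ and all small $\delta>0$. ∎
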